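# Tuning Client Step-Sizes from Scalar Scores: Minimax Rates in the FedEx Model

Claude

*Autonomous unpublished manuscript*

## Abstract

FedEx tunes the hyperparameters of federated learning using one scalar score from each client. Its guarantee is for online convex optimization with $\tau$ clients and $m$ losses per client. There it tunes one step-size, and its regret approaches a multiple of the task-similarity at rate $(m/\tau)^{1/3}$. We determine how far this rate can be improved by any tuner that sees only scores, assuming one client per round, an oblivious adversary, and unrestricted dimension.

When the score is the client's loss, the minimax rate is $(m/\tau)^{2/5}$ for the best possible multiple and $(m/\tau)^{1/2}$ for any fixed larger one, provided $m$ is large enough. With $p$ layer-wise step-sizes and the best multiple, the exponent is $2/(p+4)$, so the number of clients needed is exponential in $p$. Subtracting the loss of the initialization from the score leaves this exponent unchanged. For $p\ge2$, subtracting the client's optimal loss changes it to $2/(p+3)$. The lower bounds come from convex tasks on which the regret of gradient descent, as a function of the step-sizes, hides a narrow dip.

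## 1 Introduction

Khodak et al. [1] introduced FedEx to tune client hyperparameters while training a shared model. Each client runs a sampled configuration and reports a score, which a bandit algorithm uses to update the sampling distribution. Because this update sees only scores, it applies to any local hyperparameter. For the step-size of online gradient descent (OGD), their Theorem 4.1 bounds the task-averaged regret by
$$\mathbb E\bar R\le\tilde O\big((m/\tau)^{1/3}+V\big)\sqrt m, \tag{1}$$
where $V$ is the standard deviation of the clients' optima. They give no lower bound for tuning.

We ask what the best score-based tuner can achieve in this model. The answer depends on three things, with the loss, Lipschitz and diameter bounds held fixed.

1. **The leading constant:** The best attainable coefficient of $V\sqrt m$ is the Lipschitz constant $G$. From loss values it can be approached at rate $(m/\tau)^{2/5}$ and no faster. For a fixed larger coefficient and large enough $m$, the optimal rate is $(m/\tau)^{1/2}$. Both rates improve on (1), and we also find the transition between them.
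2. **The number of hyperparameters:** With one step-size for each of $p$ layers and the best leading constant, the exponent is $2/(p+4)$. This holds even though the losses are convex and the usual regret bound is convex and separable in the step-sizes.
3. **The score:** Reporting the loss relative to the initialization removes each client's additive offset but does not change this exponent. Reporting exact regret is worth one hyperparameter: for $p\ge2$ the exponent becomes $2/(p+3)$.

Section 2 defines the problem and Section 3 describes the hard tasks. Section 4 states the bounds, whose proofs are in the appendix.

**Related Work.** The closest result is (1). Earlier, ARUBA [2] obtained a $\tau^{-1/4}$ rate by computing the step-size from the clients' optima. It also learns per-coordinate step-sizes with an exponent that does not depend on their number. Other online meta-learners use gradients [3] or estimated optima [4]. These methods see more than a score, and our lower bounds quantify the cost of giving that up. Noise in federated scores is studied empirically in [5].

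Meunier and Hendrickx [6] compute the worst-case single-task regret of OGD at each constant step-size. Our construction perturbs the box instance that they use. We need to control the regret of a single task at all step-sizes simultaneously. To do so we take a maximum of prescribed affine functions, as in convex interpolation [7].

Hiding a dip is the standard route to lower bounds for continuum-armed bandits [8, 9]. The exponent $2/(p+4)$ is familiar there under a one-sided quadratic condition. What is new here is that OGD on convex losses realizes such dips while remaining exactly tight against the task-similarity benchmark. Our tuners build on Tsallis-entropy bandits [10], unequal regret guarantees across arms [11], and log-barrier mirror descent [12].

## 2 Federated Step-Size Tuning from Scores

We use the online model of [1], extended to $p$ layers. Their setting is $p=1$.

**Clients and Aggregation.** The domain is $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_p$. Each factor is a compact convex Euclidean set of diameter at most $D$. Client $t\in[\tau]$ has convex losses $\ell_{t,1},\dots,\ell_{t,m}:\mathcal W\to[-b,b]$, whose subgradients have norm at most $G$ in each layer. It also has a designated minimizer $w_t^*$ of their sum. An *instance* consists of these objects and a point $w_1\in\mathcal W$, all fixed in advance.

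Given $c\in[0,\infty)^p$, the client runs projected OGD from $w_t$, using step-size $c_l$ in layer $l$. With iterates $w_{t,i}$, its loss and regret are
$$L_t(c)=\sum_{i=1}^m\ell_{t,i}(w_{t,i}),\qquad R_t(c)=L_t(c)-\sum_{i=1}^m\ell_{t,i}(w_t^*).$$
As in the theorem of [1], the server sets $w_{t+1}=\frac1t\sum_{s\le t}w_s^*$. If client $t$ uses step-sizes $c_t$, the task-averaged regret and task-similarity are
$$\bar R=\frac1\tau\sum_tR_t(c_t),\qquad V=\sum_{l=1}^pV_l,\qquad V_l^2=\min_{w\in\mathcal W_l}\frac1\tau\sum_t\|w-w_{t,l}^*\|^2 .$$

**Tuners and Scores.** A *tuner* is a randomized rule that chooses $c_t$ from its earlier choices and their scores. It knows $\mathcal W$, $w_1$ and all the constants. Like the configuration update in FedEx, it does not inspect later model weights. We consider three scores:

- the **loss** $L_t(c_t)$;
- the **relative loss** $L_t(c_t)-L_t(0)$;
- the **regret** $R_t(c_t)$.

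All three arise from [1]. The first is the online counterpart of the validation loss in its Algorithm 2. The second is the expression written in its Theorem 4.1, and the third is the quantity used in the proof.

**Minimax Excess Regret.** Put
$$S=pGD\sqrt m,\qquad n=\tau\Big(\frac S{mb}\Big)^2=\frac\tau m\Big(\frac{pGD}b\Big)^2 .$$
The untuned choice $c_l=D/(G\sqrt m)$ has regret at most $S$. Throughout we assume
$$m\ge3,\qquad\tau\ge3,\qquad mb\ge4S. \tag{2}$$
The last condition holds, for example, when $b\ge pGD$ and $m\ge16$. For each score define
$$\mathcal E(\delta)=\inf_{\text{tuners}}\ \sup_{\text{instances}}\ \frac{\mathbb E\bar R-(1+\delta)GV\sqrt m}{S}.$$
Thus $\delta$ is the slack allowed in the leading constant.

## 3 Hiding a Step-Size in a Convex Task

Let $\lambda=2^{-12}$, $M=\lfloor m/3\rfloor$, and $B(a)=(1-4a)_+^2+(4a-3)_+^2$. For $\chi:[0,1]^p\to[0,1]$ define
$$f_l(\alpha)=B(\alpha_l)+\alpha_l(1-\alpha_l)\chi(\alpha),\qquad F_\chi(\alpha)=\frac1p\sum_lf_l(\alpha).$$
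The function $B$ vanishes on $[1/4,3/4]$, so on $[1/4,3/4]^p$ the shape of $F_\chi$ is set by $\chi$.

**Lemma 3.1.** *Let $v\in[1/4,3/4]^p$ and $|\xi|\le\lambda$. Let $\chi$ be continuous with $0\le\chi(\alpha)\le\|\alpha-v\|^2/p$. For every initialization in $[-4/5,4/5]^{mp}$ there are $m$ convex losses on $([-1,1]^m)^p$ with the following properties.*

1. *They take values in $[0,4p]$, are 1-Lipschitz in each layer, and are differentiable at the points where OGD queries them.*
2. *Their sum has a unique minimizer $u\in[-4/5,4/5]^{mp}$. They all vanish at $u$, and $\|u_l\|^2=(m+2M\xi)v_l^2$.*
3. *For every vector of step-sizes $\eta\in[0,\infty)^p$, with $\alpha_l=\min\{\eta_l,1\}$, the regret of OGD is exactly*
$$(m+2M\xi)\sum_lv_l+Mp\lambda F_\chi(\alpha)-M\xi\sum_l\alpha_l. \tag{3}$$

**The Construction.** Start with $m$ losses that each push one fresh coordinate of layer $l$ toward $v_l$. Their regret does not depend on the step-sizes. We couple them in groups of three. The first loss moves a coordinate $x$, whose position then records the step-size. The second reads $x$ and moves another coordinate $z$ by a prescribed small amount. The third reads $z$ and converts that movement into loss. The quadratic condition on $\chi$ lets us do this without moving the optimum.

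**Where the Exponent Comes From.** Choose $\chi(\alpha)=\min\{h^2,\|\alpha-v\|^2/p\}$. Outside a ball around $v$, the normalized regret exceeds the benchmark by $\Omega(h^2)$. There it depends on $v$ only through an additive constant, which a loss score need not reveal. About $h^{-p}$ such balls fit in the cube, and testing one takes about $h^{-4}$ samples. Balancing $h^{-(p+4)}$ against $n$ gives excess regret of order $n^{-2/(p+4)}$.

For the other two scores, a random $\xi$ supplies the noise. Exact regret reveals $\sum_lv_l$, which leaves $p-1$ directions in which to hide the dip.

## 4 Minimax Rates for Tuning Step-Sizes in an Online Setting

Our first result covers the loss score. Define
$$\Phi(\delta)=\min\big\{1,\ n^{-2/(p+4)},\ \delta^{-p/4}n^{-1/2}\big\},$$
omitting the last term when $\delta=0$. Below, $\kappa$ and $C$ are positive universal constants. In particular they do not depend on $p$.

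**Theorem 4.1.** *Assume (2). For the loss score and $0\le\delta\le\kappa$,*
$$\kappa\,\Phi(C\delta)\le\mathcal E(\delta)\le C\,\Phi(\delta/C).$$
*In particular, $\mathcal E(0)=\Theta(\min\{1,n^{-2/(p+4)}\})$. The upper bound holds for all three scores and all $\delta\in[0,1]$.*

For $p=1$ and fixed $b,G,D$, the theorem replaces (1) by
$$\mathbb E\bar R\le\big(GV+O((m/\tau)^{2/5})\big)\sqrt m,$$
and shows that no loss-based tuner has a better rate. For general $p$, achieving $\mathcal E(0)\le\varepsilon<\kappa$ requires $n\ge(\kappa/\varepsilon)^{(p+4)/2}$.

The leading constant cannot be reduced. Lemma 3.1 with $\chi=0$ and $\xi=0$, rescaled to diameter $D$, gives instances with $\bar R\ge\max\{GV\sqrt m,S/8\}$ for every choice of step-sizes.

The lower bound in Theorem 4.1 uses clients whose losses differ by random constants. The other two scores cancel such constants, yet the difficulty remains.

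**Theorem 4.2.** *Assume (2). For the relative-loss score,*
$$\kappa\,\tau^{-2/(p+4)}\le\mathcal E(0)\le C\,n^{-2/(p+4)}.$$
*For the regret score and $p\ge2$,*
$$\kappa\,\tau^{-2/(p+3)}\le\mathcal E(0)\le C\Big(\frac{\log\tau}n\Big)^{2/(p+3)}.$$
*The last upper bound also holds for $p=1$.*

Since $n$ is proportional to $\tau$, these bounds determine the exponent of the number of clients. Finally, (1) does not specify its leading constant, so we also give a lower bound for arbitrarily large slack.

**Proposition 4.3.** *Assume (2), $p=1$, $\delta\ge0$ and $m\ge2^{12}(1+\delta)^2$. For the loss score,*
$$\mathcal E(\delta)\ge\kappa(1+\delta)^{-2}\min\{1,n^{-1/2}\}.$$

With Theorem 4.1, this shows that loss-based tuning can improve $(m/\tau)^{1/3}$ in (1) to $(m/\tau)^{1/2}$ and no further.

**Limitations.** The hard instances have dimension $mp$ and nonsmooth losses, and the constants are far from optimized. The lower bounds do not apply to tuners that inspect weights or gradients. They do hold for any aggregation rule that uses only past optima to choose a point in the convex hull of those optima and $w_1$.

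The upper bounds use task optima for aggregation, as (1) does. They replace the exponentiated update of FedEx by other mirror-descent updates. Theorem 4.2 leaves open the dependence on $m$ and $b$, and gives no lower bound for the regret score when $p=1$.

## 5 Conclusion

In the online model of FedEx, a loss-based tuner can attain the optimal leading constant and still converge faster than was known. Its best exponent is $2/5$ for one step-size and $2/(p+4)$ for $p$ of them. Even exact regret values remove only one dimension from this search. Avoiding a number of clients exponential in $p$ at the optimal constant therefore requires richer feedback or assumptions beyond convexity.

## A Proof of Lemma 3.1

Split the $m$ coordinates of each layer into $M$ triples and at most two singletons. A *group* consists of one triple, or one singleton, from every layer. It receives three consecutive losses, or one, depending only on its own coordinates. Projection onto a box is coordinatewise, so groups do not interact.

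Consider a group with coordinates $w_l=(x_l,y_l,z_l)$, $l\in[p]$. After reflecting coordinates, its initialization is $(-s_l,-s_l',-s_l'')$ with $s_l,s_l',s_l''\in[0,4/5]$. Within this group put
$$u_l=v_l\big(1+\xi,\sqrt{1-\xi^2},1\big),\qquad\omega(w)=\|w-u\|_1/64.$$
On the box, $\omega<p/10$. The three losses are $\max\{\psi_i,\omega\}$, where
$$\psi_1=\sum_l\big(v_l(1+\xi)-x_l-\tfrac78s_l\big),\qquad\psi_3=\sum_l(v_l-z_l-s_l''),$$
and $\psi_2$ is defined next. Note that $\psi_1(u)\le0$ and $\psi_3(u)\le0$.

### A.1 The Second Loss

On $[0,1]$ let $A_l(a)=(a-v_l)^2/v_l^2$ for $a\le v_l$, and $A_l(a)=(a-v_l)^2/(1-v_l)^2$ otherwise. This function is strictly convex and continuously differentiable. It equals 1 at both endpoints and satisfies
$$B\le A_l\le1,\qquad(a-v_l)^2\le\tfrac9{16}A_l,\qquad|A_l'|\le8\sqrt{A_l},\qquad(a-v_l)A_l'=2A_l. \tag{4}$$
Put $H_l(a)=\lambda A_l(a)-\xi a$ and $r_l=1+s_l$. For $\beta\in[0,1]^p$, write $\alpha_l=\min\{r_l\beta_l,1\}$ and define
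$$a_l=\frac{H_l'(\beta_l)}{r_l},\qquad q_l=\frac{H_l(\beta_l)-\lambda f_l(\alpha)+\xi\alpha_l}{r_l\beta_l}.$$

We first bound $q_l$. Abbreviate $A_l=A_l(\beta_l)$ and $\chi=\chi(\alpha)$. Then $q_l/\lambda=T_1+T_2-T_3$, where
$$T_1=\frac{A_l-B(\beta_l)}{r_l\beta_l},\quad T_2=\frac{B(\beta_l)-B(\alpha_l)+(\xi/\lambda)(\alpha_l-\beta_l)}{r_l\beta_l},\quad T_3=\frac{\alpha_l(1-\alpha_l)\chi}{r_l\beta_l}.$$
These satisfy
$$0\le T_1\le8\sqrt{A_l},\qquad|T_2|\le9s_l,\qquad0\le T_3\le\chi. \tag{5}$$
For the first bound, $\beta_l\ge1/4$ gives $T_1\le4A_l$. If $\beta_l\le1/4$, factor the numerator as a difference of squares and use $\sqrt{A_l}-\sqrt{B(\beta_l)}\le4\beta_l$. The second bound holds because $B$ is 8-Lipschitz and $0\le\alpha_l-\beta_l\le s_l\beta_l$. The third follows from $\alpha_l\le r_l\beta_l$.

Near $\beta_l=0$, both $T_1$ and $T_2$ are polynomials in $\beta_l$, and $T_3=(1-\alpha_l)\chi$. Hence $q_l$ extends continuously to $[0,1]^p$. Also $|a_l|\le9\lambda$ and $|q_l|\le17\lambda$.

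Define unit vectors and points
$$g_l(\beta)=\Big(a_l,-\sqrt{1-a_l^2-q_l^2},-q_l\Big),\qquad P_l(\beta)=(r_l\beta_l-s_l,-s_l',-s_l'').$$
Set $\psi_2=\max_{\beta\in[0,1]^p}\psi^\beta$, where
$$\psi^\beta(w)=\sum_l\Big[v_l(1+\xi)-\frac{s_l}8+H_l(\beta_l)+\langle g_l(\beta),w_l-P_l(\beta)\rangle\Big].$$
All three losses are convex, nonnegative, and 1-Lipschitz in each layer.

### A.2 The Optimum

We show that $\psi^\beta(u)\le0$ for every $\beta$. Let $g^\circ=(-\xi,-\sqrt{1-\xi^2},0)$ and $\epsilon_l=(a_l+\xi)^2+q_l^2$. The map $(a,q)\mapsto\sqrt{1-a^2-q^2}$ is 1-Lipschitz on the disc of radius $1/\sqrt2$. Therefore
$$\langle g_l,g^\circ\rangle=1-\tfrac12\|g_l-g^\circ\|^2\ge1-\epsilon_l.$$
By (5) and $|a_l+\xi|\le\lambda(8\sqrt{A_l}+s_l)$,
$$\epsilon_l\le\lambda^2(320A_l+245s_l+3\chi).$$

Next, write
$$u_l-P_l(\beta)=(v_l+s_l-r_l\beta_l,\ s_l',\ v_l+s_l'')-v_lg^\circ.$$
We have $0\le(v_l+s_l)/r_l-v_l\le s_l$, $|H_l'|\le9\lambda$ and $v_l+s_l''\le1.6$. The second coordinate of $g_l$ is negative. Using (5) for the third coordinate gives
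$$\langle g_l,u_l-P_l\rangle\le H_l'(\beta_l)(v_l-\beta_l)+9\lambda s_l+1.6\lambda(9s_l+\chi)-v_l+\epsilon_l.$$
By (4), $H_l(\beta_l)+H_l'(\beta_l)(v_l-\beta_l)=-\lambda A_l-\xi v_l$. Hence
$$\psi^\beta(u)\le\sum_l\Big[-\frac{s_l}8-\lambda A_l+9\lambda s_l+1.6\lambda(9s_l+\chi)+\epsilon_l\Big].$$
The hypothesis on $\chi$ gives
$$p\chi\le\sum_l(\alpha_l-v_l)^2\le\sum_l\big((\beta_l-v_l)^2+2s_l\big)\le\sum_l\big(\tfrac9{16}A_l+2s_l\big).$$
Substituting this bound and $\lambda=2^{-12}$,
$$\psi^\beta(u)\le\sum_l\Big[\lambda A_l\big(-\tfrac1{10}+322\lambda\big)+s_l\big(-\tfrac18+27\lambda+251\lambda^2\big)\Big]\le0.$$

Thus all three losses vanish at $u$. Since they dominate $\omega$, the point $u$ is their unique minimizer within the group. The Lipschitz bound shows that they are at most $2\sqrt3\,p\le4p$.

### A.3 The Trajectory

Each value of $\psi_i$ computed below exceeds $p/10$. So the loss equals $\psi_i$ near the point played.

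The first loss is $\sum_l(v_l(1+\xi)+s_l/8)$. The projected step leads to $P(\beta^*)$, where $\beta_l^*=\min\{\eta_l/r_l,1\}$. The corresponding $\alpha_l$ is $\min\{\eta_l,1\}$.

At this point,
$$\psi^\beta(P(\beta^*))=\sum_l\big[v_l(1+\xi)-s_l/8+H_l(\beta_l)+H_l'(\beta_l)(\beta_l^*-\beta_l)\big].$$
By strict convexity, the unique maximizer is $\beta=\beta^*$. A maximum of a compact, continuously indexed family of affine functions is differentiable wherever its maximizer is unique (Danskin's theorem). The second loss is therefore $\sum_l(v_l(1+\xi)-s_l/8+H_l(\beta_l^*))$, with gradient $g(\beta^*)$.

The second step increases $z_l$ by
$$\eta_lq_l=H_l(\beta_l^*)-\lambda f_l(\alpha)+\xi\alpha_l.$$
For $\eta_l\le r_l$, this is the definition of $q_l$. For $\eta_l>r_l$, we have $\beta_l^*=\alpha_l=1$ and both sides vanish. The movement is at most $3\lambda$ in size, so $z_l$ is not clipped. The third loss is $\sum_l(v_l-\eta_lq_l)$.

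The three losses add up to $\sum_l[(3+2\xi)v_l+\lambda f_l(\alpha)-\xi\alpha_l]$. The group contributes $(3+2\xi)v_l^2$ to the squared norm of the optimum in layer $l$.

A singleton group receives the loss $\max\{\psi_3,\|z-v\|_1/64\}$. It contributes $\sum_lv_l$ to the regret and $v_l^2$ to that squared norm. Summing over groups proves the lemma. ∎

## B Proofs of the Lower Bounds

Let $Z_1,\dots,Z_\tau$ be independent, with density $2\cos^2(\pi z)$ on $[-1/2,1/2]$. Our instances depend on these variables but not on the tuner's choices. A lower bound in expectation therefore holds for some fixed instance.

### B.1 A Testing Lemma

**Lemma B.1.** *Let $\mathbb P$ and $\mathbb P_0$ be the laws of a tuner's interaction with the scores $\mu(c_t)+\nu(c_t)Z_t$ and $\mu_0(c_t)+\nu(c_t)Z_t$. Suppose $\mu=\mu_0$ outside a set $I$, while on $I$ we have $\nu\ne0$ and $|\mu-\mu_0|\le\Delta|\nu|$. If at most $N$ choices lie in $I$ on an event $\mathcal A$, then*
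$$|\mathbb P(\mathcal A)-\mathbb P_0(\mathcal A)|\le\pi\Delta\sqrt N.$$

*Proof.* We may assume that $N$ is a positive integer and $\pi\Delta\le1$. The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi$. So the density and its shift by at most $\Delta$ have Hellinger affinity (the integral of their geometric mean) at least $1-\pi^2\Delta^2/2$.

Let $\mathbb P'$ use $\mu$ for the first $N$ choices in $I$ and $\mu_0$ afterwards. Then $\mathbb P'(\mathcal A)=\mathbb P(\mathcal A)$. Condition on the tuner's random seed. Along any history, the conditional affinity between $\mathbb P'$ and $\mathbb P_0$ equals 1 in all but at most $N$ rounds. Backward induction over rounds gives total affinity at least $(1-\pi^2\Delta^2/2)^N$. Total variation is at most $\sqrt{1-\text{affinity}^2}\le\pi\Delta\sqrt N$. ∎

### B.2 The Family of Instances

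Fix $\zeta\in(0,1]$ and $x\in(0,1/64]$. Put $\sigma=\zeta D/(2\sqrt m)$ and $h=\sqrt x/24$. Take $\mathcal W_l=[-\sigma,\sigma]^m$ and $w_1=0$.

Rescale each loss $\ell$ of Lemma 3.1 to $G\sigma\ell(w/\sigma)$. Step-sizes $c$ then correspond to $\eta=Gc/\sigma$, and regret is multiplied by $G\sigma$. By (2), the rescaled losses lie in $[0,b/2]$. Since $m/5\le M\le m/3$,
$$G\sigma mp=\zeta S/2,\qquad\Lambda:=G\sigma Mp\lambda\in[\lambda\zeta S/10,\ \lambda\zeta S/6].$$

Write $\bar v$ and $\bar\alpha$ for coordinate averages. For the loss and relative-loss scores, let $\mathcal Q=[1/4,3/4]^p$ and $d=p$. For the regret score, let $\mathcal Q$ be the slice $\bar v=1/2$ of this cube, and let $d=p-1$.

The $d$-dimensional volume of $\mathcal Q$ is at least $2^{-d}$. For the slice, this follows from the theorem that every central section of a cube of side 1 has volume at least 1 [13]. A $d$-dimensional ball of radius $2h\sqrt p$ has volume at most $(8\pi eh^2p/d)^{d/2}\le(12h)^d$. A maximal $2h\sqrt p$-separated set $\mathcal V\subset\mathcal Q$ therefore has size
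$$K\ge(24h)^{-d}=x^{-d/2}\ge8.$$

For $v\in\mathcal V$, let $F_v=F_\chi$ with $\chi(\alpha)=\min\{h^2,\|\alpha-v\|^2/p\}$. Let $F_0=F_\chi$ with $\chi\equiv h^2$. The sets $I_v=\{c:\|\alpha-v\|<h\sqrt p\}$ are disjoint, and
$$F_v=F_0\text{ outside }I_v,\qquad0\le F_0-F_v\le h^2/4,\qquad F_v\ge0,\qquad F_0\ge h^2/10.$$
For the last bound, note that $a(1-a)>1/10$ on $[1/8,7/8]$, while $B(a)\ge1/4$ elsewhere.

In instance $v$, client $t$ receives the rescaled task of Lemma 3.1 for initialization $w_t$, with a parameter $\xi_t$. By induction $w_t\in\frac45\mathcal W$, so the lemma applies.

For the loss score, take $\xi_t=0$ and add the constant $bZ_t-G\sigma p\bar v$ to every loss. The losses remain in $[-b,b]$. For the other scores, take $\xi_t=2\lambda Z_t$ and add nothing. By (3) and $F_v(0)=1$, the observations are as follows.

| Score | Observed value | Valid $\Delta$ on $I_v$ |
|---|---|---|
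| loss | $\Lambda F_v(\alpha)+mbZ_t$ | $\Lambda h^2/(4mb)$ |
| relative loss | $\Lambda(F_v(\alpha)-1)-2\Lambda\bar\alpha Z_t$ | $5h^2/8$ |
| regret | $\zeta S/4+\Lambda F_v(\alpha)+2\Lambda(1-\bar\alpha)Z_t$ | $5h^2/8$ |

The last column compares with the reference law $\mathbb P_0$ obtained by replacing $F_v$ with $F_0$. It uses $|\bar\alpha-\bar v|\le h$ on $I_v$, which gives $1/5\le\bar\alpha\le4/5$. The reference law does not depend on $v$, and it need not come from an instance.

### B.3 Lower Bounds in Theorems 4.1 and 4.2

Under $\mathbb P_0$, some $I_v$ is chosen at most $\tau/K$ times in expectation. With probability at least $3/4$, it is chosen at most $4\tau/K\le\tau/2$ times. Suppose that
$$2\pi\Delta\sqrt{\tau/K}\le1/4. \tag{6}$$
By Lemma B.1, the same event has probability at least $1/2$ in instance $v$. So the expected fraction of choices outside $I_v$ is at least $1/4$.

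The variable $\xi_t$ has mean zero and is independent of $c_t$. Hence (3) gives
$$\mathbb E\bar R\ge\zeta S\bar v/2+\Lambda h^2/40.$$
Also $\mathbb EV_l^2\le\frac1\tau\sum_t\mathbb E\|w_{t,l}^*\|^2=\sigma^2mv_l^2$, so $G\sqrt m\,\mathbb EV\le\zeta S\bar v/2$. With $C_0=400\cdot576/\lambda$, we conclude that (6) implies
$$\mathcal E(\delta)\ge\zeta\Big(\frac x{C_0}-\frac\delta2\Big). \tag{7}$$

**Loss score.** The left side of (6) is at most $\zeta x^{1+p/4}\sqrt n/4$. For $\delta\le1/(64C_0)$, choose
$$x=\max\big\{C_0\delta,\ \min\{1/64,n^{-2/(p+4)}\}\big\},\qquad\zeta=\min\{1,x^{-1-p/4}n^{-1/2}\}.$$
Then (6) holds, and (7) gives
$$\mathcal E(\delta)\ge\frac{\min\{x,x^{-p/4}n^{-1/2}\}}{2C_0}\ge\frac{\Phi(C_0\delta)}{128C_0}.$$
For the last step, the numerator equals $x$ if the second term defines $x$. Otherwise it equals $(C_0\delta)^{-p/4}n^{-1/2}$.

**Other scores.** The left side of (6) is at most $x^{1+d/4}\sqrt\tau/4$. Choose $\zeta=1$ and $x=\min\{1/64,\tau^{-2/(d+4)}\}$. Then (7) gives $\mathcal E(0)\ge\tau^{-2/(d+4)}/(64C_0)$. ∎

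### B.4 Proof of Proposition 4.3

Use the domain and rescaling of B.2, with $\zeta=\min\{1,1/(\pi\sqrt n)\}$. Let $N=\lceil2^{12}(1+\delta)^2\rceil\le m$. We describe two instances before rescaling. Unused losses and unused coordinates of the optimum are zero.

In the first instance, each of $\lfloor m/2\rfloor$ coordinates $z$ receives the losses $-z$ and then $z$. Take $w_t^*=0$, so that $V=0$. The regret is $\lfloor m/2\rfloor\min\{\eta,1\}$. It is at least $m/(12N)$ when $\eta>1/(4N)$.

In the second instance, use $Q=\lfloor m/N\rfloor$ coordinates. Reflect each so that its initialization is $-s\le0$. Give it $N$ copies of the loss $(1/2-s-z)_+$ and the designated optimum $1/2$. The regret is $Q\sum_{i=0}^{N-1}(1/2-i\eta)_+$, which is at least $m/8$ when $\eta\le1/(4N)$. Moreover,
$$(1+\delta)V\sqrt m\le(1+\delta)\sqrt{Qm}/2\le m/128.$$

In both instances the total loss equals the regret and lies in $[0,m/2]$. Rescale, and add $bZ_t$ to each loss. Apply Lemma B.1 with $I=[0,\infty)$ and $\Delta=\zeta S/(4mb)$. Each interaction is within total variation $1/4$ of the one with scores $mbZ_t$.

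Under that reference law, consider the event that at least half the choices have $\eta>1/(4N)$. Either it or its complement has probability at least $1/2$. In the first case, the first instance has expected excess at least $m/(96N)$ before rescaling. In the second case, the second instance has expected excess at least $m/64-m/128$. Since $G\sigma m=\zeta S/2$, we obtain $\mathcal E(\delta)\ge\zeta/(192N)$. ∎

## C Proofs of the Upper Bounds

### C.1 Preliminaries

Write $c_l=\rho_lD/(G\sqrt m)$ and $d_{t,l}=\|w_{t,l}-w_{t,l}^*\|/D\in[0,1]$. The standard OGD inequality [14], applied to the linearized losses in each layer, gives
$$\frac{R_t(c)}S\le\frac1p\sum_l\Big(\frac{d_{t,l}^2}{2\rho_l}+\frac{\rho_l}2\Big). \tag{8}$$
Taking $\rho_l=1$ shows that $\mathcal E(\delta)\le1$, so we may assume $n\ge1$. By (2), $n\le\tau/16$.

Let $d_l^2=\frac1\tau\sum_td_{t,l}^2$ and $\bar d=\frac1p\sum_ld_l$. The running-variance identity is $\sum_{t\ge2}\frac{t-1}td_{t,l}^2=\tau V_l^2/D^2$. By Cauchy–Schwarz and $\sum_{t\ge2}\frac1{t(t-1)}\le1$,
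$$\sum_{t\ge2}\frac{d_{t,l}^2}t\le\sum_{t\ge2}\frac{d_{t,l}}t\le\frac{\sqrt\tau V_l}D.$$
Adding these two relations and $d_{1,l}^2\le1$ gives $\tau d_l^2\le(\sqrt\tau V_l/D+1)^2$. Hence
$$\bar d\le GV\sqrt m/S+\tau^{-1/2}. \tag{9}$$

We discretize the square roots of the step-sizes. If $\rho_l>0$ and $0\le\sqrt{\rho_l}-\sqrt{d_l}\le h$, then
$$\frac{d_l^2}{2\rho_l}+\frac{\rho_l}2=d_l+\frac{(\rho_l-d_l)^2}{2\rho_l}\le d_l+2h^2. \tag{10}$$

Both tuners use mirror descent on a convex set with a Bregman divergence $\mathcal D$. The update is $z_{t+1}=\arg\min_z\langle\hat g_t,z\rangle+\mathcal D(z,z_t)$. For every feasible $z^*$, it satisfies the standard bound
$$\sum_t\langle\hat g_t,z_t-z^*\rangle\le\mathcal D(z^*,z_1)+\sum_t\big[\langle\hat g_t,z_t-z_{t+1}\rangle-\mathcal D(z_{t+1},z_t)\big]. \tag{11}$$

### C.2 Upper Bound in Theorem 4.1

**Lemma C.1.** *Suppose configurations are arranged in finitely many levels $i=0,1,\dots$, with $K$ in each level. For any of the three scores, there is a tuner such that every configuration $c$ in every level $i$ satisfies*
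$$\mathbb E\bar R\le\frac1\tau\sum_tR_t(c)+24\cdot4^iS\sqrt{K/n}.$$

*Proof.* Each score lies in $[-2mb,2mb]$ and differs from $R_t(c)$ by a quantity independent of $c$. Rescale this interval to $[0,1]$. Sample an arm $a$ from a distribution $\theta_t$, and let $\hat g_t\ge0$ be the usual importance-weighted estimate. It is unbiased, with conditional second moments at most $1/\theta_{t,a}$.

For an arm in level $i$, set $\gamma_a=2^{-i/2}/\sqrt\tau$ and $\theta_{1,a}\propto4^{-i}$. Then $\frac34\le4^iK\theta_{1,a}\le1$. Run mirror descent on the simplex with regularizer $-2\sum_a\sqrt{\theta_a}/\gamma_a$, whose divergence is
$$\mathcal D(\theta',\theta)=\sum_a\frac{(\sqrt{\theta_a'}-\sqrt{\theta_a})^2}{\gamma_a\sqrt{\theta_a}}.$$
Use $\theta_a-\theta_a'\le2\sqrt{\theta_a}(\sqrt{\theta_a}-\sqrt{\theta_a'})$ and complete the square. This bounds each bracket in (11) by $\sum_a\gamma_a\theta_{t,a}^{3/2}\hat g_{t,a}^2$. Its conditional expectation is at most
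$$\sum_a\gamma_a\sqrt{\theta_{t,a}}\le\Big(\sum_a\gamma_a^2\Big)^{1/2}\le\sqrt{2K/\tau}.$$
For an arm $a$ in level $i$, the initial divergence is at most
$$\sum_{a'}\frac{\sqrt{\theta_{1,a'}}}{\gamma_{a'}}+\frac1{\gamma_a\sqrt{\theta_{1,a}}}\le\big(3.42+1.16\cdot2^{3i/2}\big)\sqrt{K\tau}.$$
The total is at most $6\cdot4^i\sqrt{K\tau}$. Multiplying by $4mb/\tau$ proves the lemma. ∎

**No slack.** Let $k=\lfloor n^{1/(p+4)}\rfloor$. Use a single level, consisting of $\rho_l=(j_l/k)^2$ for $j\in[k]^p$. By (8), (10) and Lemma C.1,
$$\mathbb E\bar R/S\le\bar d+2/k^2+24\sqrt{k^p/n}\le\bar d+32n^{-2/(p+4)}.$$
With (9), this gives $\mathcal E(\delta)\le\mathcal E(0)\le33n^{-2/(p+4)}$. It also proves the first upper bound in Theorem 4.2.

**Positive slack.** For $\delta\in(0,1]$, let $J=\lceil4/\sqrt\delta\rceil+1\le6/\sqrt\delta$. The number of positive integer vectors $j$ with $\sum_lj_l\le pJ$ is
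$$K=\binom{pJ}p\le(eJ)^p\le(300/\delta)^{p/2}.$$
Put $h_i^2=12\cdot4^i\sqrt{K/n}$. Level $i$ consists of the configurations $\rho_l=(h_ij_l)^2$ for these vectors $j$. Include levels until $(J-1)h_i\ge1$.

Consider the first level $i$ with $\frac1p\sum_l\sqrt{d_l}\le(J-1)h_i$. It contains the configuration given by $j_l=\max\{1,\lceil\sqrt{d_l}/h_i\rceil\}$. By (8), (10) and Lemma C.1,
$$\mathbb E\bar R/S\le\bar d+4h_i^2.$$
If $i\ge1$, minimality of $i$ and Jensen's inequality give $\bar d\ge(J-1)^2h_i^2/4\ge4h_i^2/\delta$. So in every case
$$\mathbb E\bar R/S\le(1+\delta)\bar d+48\sqrt{K/n}.$$
By (9), $\mathcal E(\delta)\le49(300/\delta)^{p/4}n^{-1/2}$. The best of the untuned choice and these two tuners attains the bound in the theorem. ∎

### C.3 Upper Bound for the Regret Score in Theorem 4.2

The tuner treats directions in step-size space as arms, and learns the scale along each direction from the regret values.

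Let $k=\lfloor(n/(p\log\tau))^{1/(p+3)}\rfloor$. The factor $p^{2/(p+3)}$ is bounded, so if $k=0$ the bound $\mathcal E(0)\le1$ suffices. Assume $k\ge1$.

For each $j\in[k]^p$ with $\max_lj_l=k$, define a direction by $a_l=pj_l^2/\|j\|^2$. There are $K\le pk^{p-1}$ directions. At $\rho=a/y$, inequality (8) becomes
$$\frac{R_t}S\le\frac12\Big(X_{t,a}\,y+\frac1y\Big),\qquad X_{t,a}=\frac1p\sum_l\frac{d_{t,l}^2}{a_l}\le k^2. \tag{12}$$

**The comparator.** Put $d_l'=\max\{d_l,1/\tau\}$, $U=\max_ld_l'$, and $j_l=\lceil k\sqrt{d_l'/U}\rceil$. The vector $\rho_l=Uj_l^2/k^2$ has the form $a^*/y^*$ for a direction $a^*$ and some $y^*\in[1,\tau]$. By (10) applied to $d_l'$,
$$\frac1{2\tau}\sum_t\Big(X_{t,a^*}y^*+\frac1{y^*}\Big)\le\bar d+\frac1\tau+\frac2{k^2}. \tag{13}$$

**The tuner.** Maintain $z=(\mu_a,\nu_a)_a$ in the convex set given by
$$\tau^{-2}\le\mu_a\le\nu_a\le\tau,\qquad\Gamma(z):=\sum_a\sqrt{\mu_a\nu_a}\ge1.$$
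Start with all coordinates equal to $\tau$. In round $t$, choose direction $a$ with probability $\theta_a=\sqrt{\mu_a\nu_a}/\Gamma(z_t)$. Play $\rho=a/y_a$, where $y_a=\sqrt{\nu_a/\mu_a}\ge1$.

Let $R_{t,a}$ be the regret this choice would incur, and define
$$x_{t,a}=\Big(\frac{2R_{t,a}}{Sy_a}-\frac1{y_a^2}\Big)_+,\qquad\Psi_t(z)=\frac{\sum_a(\mu_a+x_{t,a}\nu_a)}{2\Gamma(z_t)}.$$
The tuner observes $x_{t,a}$ for the chosen direction. By (12), $x_{t,a}\le X_{t,a}$. By definition, $R_{t,a}/S\le(x_{t,a}y_a+1/y_a)/2$. Thus the conditional expectation of $R_t(c_t)/S$ is at most $\Psi_t(z_t)$.

The function $\Psi_t$ is linear. Estimate its gradient without bias by replacing $x_{t,a}$ with $x_{t,a}\mathbf 1\{a\text{ chosen}\}/\theta_a$, and call the result $\hat g_t$. Run mirror descent with regularizer $-\gamma^{-1}\sum_i\log z_i$.

**Analysis.** We have $\hat g_t\ge0$ and $s-1-\log s\ge(1-s)^2/2$ on $(0,1]$. So each bracket in (11) is at most $\frac\gamma2\sum_i(z_{t,i}\hat g_{t,i})^2$.

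In this sum, the $\mu$ coordinates contribute $\sum_a(\theta_a/(2y_a))^2\le1/4$. The chosen $\nu$ coordinate contributes $(x_{t,a}y_a/2)^2\le(2mb/S)^2=4\tau/n$. The sum is therefore at most $5\tau/n$.

Let $z^*$ equal $(1/y^*,y^*)$ at $a^*$ and $(\tau^{-2},\tau^{-2})$ elsewhere. It is feasible, and $\mathcal D(z^*,z_1)\le6K\log\tau/\gamma$. Optimizing $\gamma$ in (11) gives
$$\frac1\tau\,\mathbb E\sum_t\big(\Psi_t(z_t)-\Psi_t(z^*)\big)\le8\sqrt{\frac{K\log\tau}n}\le\frac8{k^2}.$$
Since $\Gamma(z_t)\ge1$ and $Kk^2\le n\le\tau$,
$$\Psi_t(z^*)\le\tfrac12(X_{t,a^*}y^*+1/y^*)+1/\tau.$$
Combining these bounds with (9) and (13),
$$\mathcal E(0)\le\frac{10}{k^2}+\frac2\tau+\frac1{\sqrt\tau}\le C\Big(\frac{\log\tau}n\Big)^{2/(p+3)}.\qquad∎$$
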